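# Inner and Outer Models from Noisy Data: Square-Root Closeness Guarantees for Order Reduction of Generic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced-order model (ROM) supports formal synthesis only if the real system can follow its trajectories forever. Existing constructions from noisy data secure this through a stabilizability condition. We show that generic nonlinear systems need no such condition.

Consider $\dot x=f(x)+Bu$ on $\mathbb R^n$, where $f$ is spanned by a known smooth dictionary and full-rank data determine the coefficients up to a small error $\delta$. We add to the least-squares drift a multiple, of order $\delta$, of its Laplacian along the input directions. The true system can follow every trajectory of this *inner model* that stays in a given compact set, for all time, with state and input errors $O(\sqrt\delta)$. The interface is sampled and uses a fixed preview. The guarantee passes to every ROM of the inner model. Subtracting the same term gives an *outer model*, which can follow the true system.

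Our hypothesis is open and dense in every dimension, and it holds for almost every polynomial drift of any given degree $D\ge 2n+2$. For each specification and almost every such polynomial system, the resulting controllers attain, as $\delta\to0$, the best margin available with an exact model. Every system that is strongly accessible with brackets of length $r$ has inner and outer models with state error $O(\delta^{1/(r-1)})$, provided the input bound may grow by a constant factor. Both exponents are optimal for models close to the system and prescribed initial states. On an open set of systems, the uncorrected least-squares model can fail by a fixed amount at arbitrarily small noise.

**Index Terms:** Model order reduction, noisy data, approximate simulation, interface functions, singular trajectories.

## I. Introduction

### A. Motivation

Hierarchical control designs a controller for a simple model and refines it, through an interface, to a complex system. For safety and recurrence specifications, the two must stay close over an infinite horizon. If the simple model comes from noisy data, the interface must also reject a modeling error that acts forever, in directions the input may not enter.

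Samari, Sandberg, Johansson, and Lavaei [1] obtain a linear ROM, a quadratic simulation function, and an interface from one noisy experiment. Their matrix inequality stabilizes the linear part of every system consistent with the data. Unmatched nonlinearities enter their bound through a term that does not vanish with the noise.

This raises a question that does not depend on any particular reduction method: *how much closeness must be lost because the data are noisy?* One would like to compute a single deterministic model from the data, reduce it in any way, and know that the result is valid for the true system. The least-squares model does not have this property (Theorem 6). We show that an explicit correction of it does, and we determine the cost.

### B. Related Studies

Simulation functions for hierarchical control were introduced in [2] and extended to a class of nonlinear networks in [3]. Niu, Girard, and Scarciotti [4] treat general nonlinear systems through an invariance equation. They assume a known model whose trajectories can all be asymptotically stabilized. Data-driven ROMs are constructed in [1] and, for disturbed linear systems, in [5]. The survey [6] covers the wider area.

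Deterministic finite abstractions are available under stabilizability [7]. Without it, one uses nondeterministic abstractions [8]. These are complete for specifications that can be enforced under disturbances [9], and controllability assumptions are used to pass from nominal to robust enforcement [10]. Our models are deterministic, and they tolerate trajectories along which the system is neither locally controllable nor stabilizable.

Several classical ideas enter the proofs.

- Oscillating inputs smooth a nonlinearity and generate second-order directions [12], [13].
- Choosing a variation whose first-order effect vanishes is the power series method, and working around a nonconstant motion is the return method [14].
- Section III-C uses nilpotent steering [16] and Sussmann's symmetrization [15].
- Theorem 3 is an analogue, for a fixed constant input matrix and polynomial drifts, of the genericity results in [18], [19].
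- The monotonicity argument in Theorem 4 resembles that of Colonius and Kliemann [11], who vary the input range under an inner-pair hypothesis.

The step that we believe to be new is to build a standing oscillation into the *model*. This gives the interface two-sided authority along all trajectories of that model at once.

### C. Original Contributions

All results concern smooth systems with a constant input matrix, compact operating sets, and small noise. Interfaces may preview the reference.

1. For systems without doubly singular arcs (Assumption 3), we give closed-form inner and outer models with closeness $O(\sqrt\delta)$ over an infinite horizon (Theorem 1). Any ROM of the inner model is valid for the true system (Corollary 1).
2. For all systems satisfying the strong accessibility rank condition with brackets of length $r$, we obtain closeness $O(\delta^{1/(r-1)})$, using larger but bounded inputs (Theorem 2).
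3. Assumption 3 is generic (Theorem 3). For each specification and almost every polynomial system of sufficiently high degree, the margin lost to noise tends to zero (Theorem 4).
4. Neither exponent can be improved by a model close to the system when the initial state is prescribed (Theorem 5). The correction cannot be omitted (Theorem 6).

### D. Notation

The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $\mathsf e_i$ is a standard basis vector. Covectors are rows. For a matrix $B$ with columns $b_1,\dots,b_m$, we write

$$\partial_i^2f=D^2f[b_i,b_i],\qquad \Delta_Bf=\sum_{i=1}^m\partial_i^2f .$$

Smooth means $C^\infty$. Relations involving measurable signals hold almost everywhere.

## II. Problem Formulation

### A. Nonlinear Control Systems

Fix a compact set $X\subset\mathbb R^n$ and a ball $U=\{u\in\mathbb R^m:|u|\le u_{\max}\}$ with $u_{\max}>0$. Let $X_1$ be a closed ball containing all points within distance one of $X$.

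**Definition 1 (System).** A system $\Sigma=(f,B)$ is an equation

$$\dot x=f(x)+Bu,\tag{1}$$

where $f$ is smooth on $\mathbb R^n$ and $B$ has rank $m$, with $1\le m<n$. An *$\eta$-trajectory* of $\Sigma$ is a pair $(\bar x,\bar u)$ with values in $X\times U$, with $\bar x$ Lipschitz and $\bar u$ measurable, such that

$$|\dot{\bar x}-f(\bar x)-B\bar u|\le\eta .$$

For $\eta=0$ it is called an *admissible trajectory*.

A neighborhood of $\Sigma$ is defined by closeness of $B$ and of finitely many derivatives of $f$ on $X_1$.

**Assumption 1 (Dictionary).** The true drift is $f=A\mathcal D$, where the smooth map $\mathcal D$ is known. The matrix $S=[B\ \ A]$ is unknown.

### B. Reduced-Order Models

**Definition 2 (ROM).** A ROM is a system

$$\dot{\hat x}=\hat f(\hat x,\hat u),\qquad \hat y=\pi(\hat x)\in\mathbb R^n,\tag{2}$$

with $(\hat x,\hat u)$ in a compact set $\hat X\times\hat U$, where $\hat f$ is continuous and $\pi$ is continuously differentiable.

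The order is arbitrary. The ROMs of [1] have linear $\hat f$ and $\pi$.

### C. Interfaces and Simulation

**Definition 3 (Simulation).** An *interface of period $T$* reads, at each time $kT$, the state $x(kT)$ and the reference $(\bar x,\bar u)$ on $[kT,(k+1)T]$. It returns the input on that interval.

We write $\Sigma_1\preceq_\varepsilon\Sigma_2$ if some interface has the following property. For every admissible trajectory $(\bar x,\bar u)$ of $\Sigma_1$ on $[0,\infty)$, the state of $\Sigma_2$ started at $\bar x(0)$ satisfies $|x(t)-\bar x(t)|\le\varepsilon$ for all $t\ge0$.

**Remark 1 (On preview).** In hierarchical control, the ROM and its controller run in software and do not depend on the true state. They can therefore be run one period ahead.

> **Problem 1.** From noisy data, construct deterministic systems with $\Sigma^{\rm in}\preceq_\varepsilon\Sigma\preceq_\varepsilon\Sigma^{\rm out}$, such that both converge to $\Sigma$ and $\varepsilon\to0$ as the noise vanishes. Determine the best rate for $\varepsilon$.

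The first relation transfers controllers from $\Sigma^{\rm in}$, and from its ROMs, to $\Sigma$. The second bounds what any controller can achieve on $\Sigma$.

## III. Data-Driven Framework

### A. Data Collection and Underlying Assumptions

We use the data model of [1]. The columns of $\mathbb H$ are samples of $[u^\top\ \mathcal D(x)^\top]^\top$. The measured state derivatives form the matrix $\mathbb X^+=S\mathbb H-\mathbb E$.

**Assumption 2 (Data).** The matrix $\mathbb H$ has full row rank, and $\mathcal E\mathcal E^\top-\mathbb E\mathbb E^\top$ is positive semidefinite for a known $\mathcal E$.

Define the least-squares estimate and the noise level by

$$\tilde S=[\tilde B\ \ \tilde A]=\mathbb X^+\mathbb H^\dagger,\qquad \tilde f=\tilde A\mathcal D,\qquad \delta=\frac{\|\mathcal E\|}{\sigma_{\min}(\mathbb H)} .$$

A coefficient matrix $S'$ is *consistent* if its residual $S'\mathbb H-\mathbb X^+$ obeys the same bound as $\mathbb E$. Multiplying the residual by $\mathbb H^\dagger$ gives

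$$\|S'-\tilde S\|\le\delta\quad\text{for every consistent }S',\text{ including }S.\tag{3}$$

A trajectory of (1) on an interval is *doubly singular* if some nonzero solution of $\dot p=-p\,Df(x(t))$ satisfies $p(t)G(x(t))=0$ throughout the interval, where

$$G=[\,b_1\ \cdots\ b_m\ \ \partial_1^2f\ \cdots\ \partial_m^2f\,].$$

**Assumption 3 (No doubly singular arcs).** For a given $T>0$, no admissible trajectory of $\Sigma$ on $[0,T]$ is doubly singular.

**Remark 2 (On Assumption 3).** Trajectories with $pB\equiv0$ have an uncontrollable linearization. The assumption allows them, even when the uncontrollable mode is neutral or unstable. Such trajectories can persist under all small perturbations of $f$, as in Theorems 5 and 6. Doubly singular ones cannot, by Theorem 3.

### B. Data-Driven Construction of Inner and Outer Models

For $s>0$, define

$$\Sigma_s^{\rm in}=(\tilde f+s\Delta_{\tilde B}\tilde f,\ \tilde B),\qquad \Sigma_s^{\rm out}=(\tilde f-s\Delta_{\tilde B}\tilde f,\ \tilde B).\tag{4}$$

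An oscillation of the state along $b_i$ adds a *nonnegative* multiple of $\partial_i^2f$ to the mean velocity. The inner model presupposes oscillations of amplitude of order $\sqrt s$. The interface can then correct errors of either sign, by strengthening or weakening them.

For a curve $\bar x$ on $[0,T]$, let $\Phi$ be the transition matrix of $Df(\bar x(t))$, and put

$$\Gamma=\int_0^T\Phi(T,t)G(\bar x(t))G(\bar x(t))^\top\Phi(T,t)^\top dt .$$

**Lemma 1 (Uniform Gramian).** *Under Assumption 3, there are $\mu>0$ and a neighborhood of $\Sigma$ such that $\lambda_{\min}(\Gamma)\ge\mu$ for every system in the neighborhood and each of its $\mu$-trajectories on $[0,T]$. In particular, Assumption 3 is an open condition.*

*Proof.* Otherwise there are systems $\Sigma_j\to\Sigma$ in $C^2$, $(1/j)$-trajectories $(\bar x_j,\bar u_j)$ of $\Sigma_j$, and unit covectors $p_j$ with $p_j\Gamma_jp_j^\top\to0$.

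Along a subsequence, $\bar x_j$ converges uniformly, $\bar u_j$ converges weakly-$*$, and $p_j\to p_*$. Since $U$ is convex and (1) is affine in $u$, the limit is an admissible trajectory of $\Sigma$. Its Gramian satisfies $p_*\Gamma p_*^\top=0$. Hence $p(t)=p_*\Phi(T,t)$ makes it doubly singular, a contradiction. ∎

**Lemma 2 (Tracking).** *Under Assumption 3, there are a neighborhood $\mathcal O$ of $\Sigma$ and constants $c,C,s_0>0$ with the following property. For every $(f',B')\in\mathcal O$ and $0<s\le s_0$, there is an interface of period $T$ such that, for every $cs$-trajectory $(\bar x,\bar u)$ of $(f'+s\Delta_{B'}f',B')$ on $[0,\infty)$, every solution of*

$$\dot x=f'(x)+B'u+d,\qquad |d|\le cs,\qquad x(0)=\bar x(0),$$

*satisfies*

$$|x-\bar x|+|u-\bar u|\le C\sqrt s\le\tfrac12\quad\text{on }[0,\infty).\tag{5}$$

*The bound on $d$ is needed only while $x\in X_1$.*

*Proof.* Drop the primes. Take $\mathcal O$ inside the neighborhood of Lemma 1 and bounded in $C^3(X_1)$. For $c\le1$ and small $s$, the reference is a $\mu$-trajectory of $(f,B)$, so Lemma 1 applies on every period. Below, $h$ is a step length dividing $T$. The constants in $O(\cdot)$ do not depend on $h$, $c$, $s$, the reference, or the system in $\mathcal O$.

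Put $e=x-\bar x$. We find $\kappa>0$ and an input on $[0,T]$ for which $|e(0)|\le\kappa s$ implies both $|e(T)|\le\kappa s$ and (5) on $[0,T]$. Repeating this on every period proves the lemma.

*Step 1: a virtual correction.* Define $v,\gamma:[0,T]\to\mathbb R^m$ by

$$\begin{bmatrix}v(t)\\ \gamma(t)\end{bmatrix}=-\frac1s\,G(\bar x(t))^\top\Phi(T,t)^\top\Gamma^{-1}\Phi(T,0)e(0).$$

These functions are $O(\kappa)$, and so are their Lipschitz constants. Fix $\kappa\le1$ so that $|v|,|\gamma|\le\frac12$. By construction,

$$\Phi(T,0)e(0)+s\int_0^T\Phi(T,t)\Big(Bv+\sum_i\gamma_i\,\partial_i^2f(\bar x)\Big)dt=0.\tag{6}$$

*Step 2: the oscillation.* Divide $[0,T]$ into windows $[t_j,t_j+h]$, and divide each window into $m$ equal slots. On the $i$th slot $I=[t_*,t_*+h/m]$ of window $j$, let

$$\xi(t)=\sum_{l=1}^{n+1}\alpha_l\sin\frac{l\pi m(t-t_*)}{h}.$$

Choose $\alpha\in\mathbb R^{n+1}$ so that

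$$\int_I\Phi(T,t)b_i\dot\xi\,dt=0,\qquad \int_I\xi^2dt=2h\big(1+\gamma_i(t_j)\big).\tag{7}$$

The first condition consists of $n$ homogeneous linear equations, so it has a nonzero solution. The second is met by scaling that solution to $|\alpha|^2=4m(1+\gamma_i(t_j))$. Thus $\xi=O(1)$ and $\dot\xi=O(1/h)$.

Set $w=\dot\xi\,\mathsf e_i$ on $I$, and apply

$$u=\bar u+\sqrt s\,w+s\,v.\tag{8}$$

*Step 3: expansion of the error.* Let $\dot e_1=Df(\bar x)e_1+Bw$ with $e_1(0)=0$. By (7), $e_1$ vanishes at the ends of every slot. On $I$, the difference $e_1-b_i\xi$ starts at zero and has derivative $Df(\bar x)e_1$. Gronwall's inequality gives

$$e_1=b_i\xi+O(h)\quad\text{on }I.\tag{9}$$

The remainder $e_2=e-\sqrt s\,e_1$ satisfies

$$\dot e_2=Df(\bar x)e_2+\big[f(\bar x+e)-f(\bar x)-Df(\bar x)e\big]-s\Delta_Bf(\bar x)+sBv+O(cs).$$

As long as $|e_2|\le\sqrt s$, we have $e=O(\sqrt s)$, so $x\in X_1$ and the square bracket is $O(s)$. Gronwall's inequality then gives $e_2=O(s)$. For small $s$, this bound therefore holds on all of $[0,T]$.

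Consequently, the square bracket equals $\frac s2D^2f(\bar x)[e_1,e_1]+O(s^{3/2})$. Since $e(T)=e_2(T)$,

$$e(T)=\Phi(T,0)e(0)+s\int_0^T\Phi(T,t)\Big(\tfrac12D^2f(\bar x)[e_1,e_1]-\Delta_Bf(\bar x)+Bv\Big)dt+O(s^{3/2}+cs).\tag{10}$$

*Step 4: cancellation.* By (7) and (9),

$$\tfrac12\int_I\Phi(T,t)D^2f(\bar x)[e_1,e_1]\,dt=h\big(1+\gamma_i(t_j)\big)\Phi(T,t_j)\,\partial_i^2f(\bar x(t_j))+O(h^2).$$

The sum over all slots is a Riemann sum of a uniformly Lipschitz function. It equals

$$\int_0^T\Phi(T,t)\Big(\Delta_Bf(\bar x)+\sum_i\gamma_i\,\partial_i^2f(\bar x)\Big)dt+O(h).$$

Substituting this in (10) and using (6), we obtain

$$|e(T)|\le C_1s\,(h+\sqrt s+c).$$

Fix $h$, $c$, and $s_0$ so that the right side is at most $\kappa s$. With $h$ fixed, (8) and $e=O(\sqrt s)$ give (5), after a further reduction of $s_0$. ∎

**Theorem 1 (Data-driven inner and outer models).** *Let Assumptions 1–3 hold. There are $\lambda,C,s_0>0$, depending only on $\Sigma,\mathcal D,X,U,T$, such that for all $s>0$ with $\lambda\delta\le s\le s_0$,*

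$$\Sigma_s^{\rm in}\ \preceq_{C\sqrt s}\ \Sigma\ \preceq_{C\sqrt s}\ \Sigma_s^{\rm out}.\tag{11}$$

*Both interfaces have period $T$ and satisfy the state and input bound (5). They are constructed from $\tilde S$, and they also work when $\Sigma$ is replaced by any consistent system. The choice $s=\lambda\delta$ gives closeness $O(\sqrt\delta)$ with models within $O(\delta)$ of $\Sigma$.*

*Proof.* Take $\lambda\ge1$. For small $s_0$, both $(\tilde f,\tilde B)$ and $\Sigma_s^{\rm out}$ lie in $\mathcal O$. By (3), the velocity of a consistent system differs from $\tilde f(x)+\tilde Bu$ by at most $C_2\delta$ whenever $x\in X_1$ and $|u|\le u_{\max}+1$. Take $\lambda\ge2C_2/c$.

For the first relation, apply Lemma 2 to $(\tilde f,\tilde B)$ and treat this difference as $d$.

For the second, let $g=\tilde f-s\Delta_{\tilde B}\tilde f$. Then

$$g+s\Delta_{\tilde B}g=\tilde f-s^2\Delta_{\tilde B}^2\tilde f .$$

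Hence an admissible trajectory of a consistent system is a $(C_2\delta+O(s^2))$-trajectory of $(g+s\Delta_{\tilde B}g,\tilde B)$. This defect is at most $cs$ for small $s_0$. Apply Lemma 2 to $(g,\tilde B)$ with $d=0$. ∎

**Corollary 1 (Closeness guarantee for ROMs).** *In the setting of Theorem 1, suppose that a ROM and a continuous map $\ell$ satisfy $(\pi(\hat x),\ell(\hat x,\hat u))\in X\times U$ and*

$$\big|D\pi(\hat x)\hat f(\hat x,\hat u)-(\tilde f+s\Delta_{\tilde B}\tilde f)(\pi(\hat x))-\tilde B\ell(\hat x,\hat u)\big|\le cs\tag{12}$$

*on $\hat X\times\hat U$, with $c$ from Lemma 2. Then one interface keeps every consistent system, started at $\hat y(0)$, within $C\sqrt s$ of $\hat y(t)$ for all $t\ge0$.*

*More generally, suppose a ROM output stays within $\hat\varepsilon$ of a given admissible trajectory of $\Sigma_s^{\rm in}$. Then every consistent system, started on that trajectory, can be kept within $\hat\varepsilon+C\sqrt s$ of the output.*

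*Proof.* By (12), the pair $(\pi(\hat x),\ell(\hat x,\hat u))$ is a $cs$-trajectory of $\Sigma_s^{\rm in}$. Lemma 2 applies as in the proof of Theorem 1. The second claim follows from (11) and the triangle inequality. ∎

Thus an approximate invariance equation for the inner model suffices. No Lyapunov inequality has to accompany it.

**Remark 3 (On the dictionary).** If $\Delta_{\tilde B}\mathcal D=\mathsf L\mathcal D$ for a matrix $\mathsf L$, as for the monomials up to a given degree, the two drifts in (4) are $\tilde A(I\pm s\mathsf L)\mathcal D$. Neglected nonlinearities or process disturbances of size at most $cs/4$ are absorbed by the same proof, provided $\mathcal E$ also bounds their effect on the data.

### C. Extension to Strongly Accessible Systems

Structured systems may violate Assumption 3. We now replace it by the strong accessibility rank condition.

**Assumption 4 (Brackets of length $r$).** For some $r\ge2$, the vectors $b_i$ and the Lie brackets of $f,b_1,\dots,b_m$ of lengths $2,\dots,r$ span $\mathbb R^n$ at every point of $X$.

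Let $\mathcal A$ be the free associative algebra on letters $\mathsf a_0,\dots,\mathsf a_m$, with words longer than $r$ set to zero. Let $\mathfrak g\subset\mathcal A$ be the Lie algebra generated by the letters. Let $\mathfrak g_0$ be the span of $\mathsf a_1,\dots,\mathsf a_m$ and of all brackets of length at least two, with any fixed norm. For $W\in\mathfrak g_0$ and a bounded input $v$ on $[0,1]$, let $P(v,W)$ be the value at time one of the solution of

$$\dot P=P\Big(\mathsf a_0+W+\sum_iv_i\mathsf a_i\Big),\qquad P(0)=1.$$

We use the following result [17]. For a bracket-generating family of smooth vector fields, the set reached from a point by finitely many forward flows has nonempty interior.

**Lemma 3 (Bracket correction).** *There are $\theta\in(0,1]$ and a combination $W$ of brackets of lengths between $3$ and $r$, both depending only on $m$ and $r$, with the following property. If $|\bar v|\le\theta$ on $[0,1]$ and $\zeta\in\mathfrak g_0$ has $|\zeta|\le\theta$, then*

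$$P(v,0)=P(\bar v,W)\exp\zeta\tag{13}$$

*for some piecewise constant $v$ with $|v|\le1$.*

*Proof.* Let $\mathcal R\subset\exp\mathfrak g$ consist of the finite products of elements $\exp\big(t(\mathsf a_0+\sum_iv_i\mathsf a_i)\big)$ with $t>0$ and $|v|\le1$. The coefficient of $\mathsf a_0$ in such a product is its total duration.

By [17], $\mathcal R$ has an interior point $P_0$. The product of an interior point with an element of $\mathcal R$ is again interior. Moreover, $\mathcal R$ is invariant under three operations:

- the sign change $\sigma$ of $\mathsf a_1,\dots,\mathsf a_m$;
- the reversal $\tau$ of words;
- a common positive dilation of all letters.

Put $P_1=P_0\,\sigma(P_0)$ and $P_2=P_1\,\tau(P_1)$. The degree-one part of $\log P_2$ is a positive multiple of $\mathsf a_0$. Its degree-two part vanishes, because $\tau$ fixes $P_2$ and negates brackets of length two. After a dilation, we obtain an interior point $\exp(\mathsf a_0+W)=P(0,W)$ with $W$ as stated.

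By continuity, the right side of (13) lies in $\mathcal R$ when $\theta$ is small. Its coefficient of $\mathsf a_0$ is one, so it is reached in time one. ∎

Given $(f',B')$ and $a\in\mathcal A$, let $a^h$ be the differential operator obtained by substituting

$$\mathsf a_0\mapsto hf',\qquad \mathsf a_i\mapsto h(u_{\max}/\theta)\,b_i' .$$

Elements of $\mathfrak g$ give vector fields. Define

$$\mathcal T_hf'=f'+h^{-1}W^h=f'+h^2\mathcal Q_h(f').$$

Here $\mathcal Q_h(f')$ is a polynomial in $h$, $B'$, $f'$, and derivatives of $f'$. With input matrix $\tilde B$, put $g_0=\tilde f$ and $g_{j+1}=\tilde f-h^2\mathcal Q_h(g_j)$.

**Theorem 2 (Strongly accessible systems).** *Let Assumptions 1, 2, and 4 hold. There are $\lambda,C,h_0>0$, independent of the data, such that for $0<h\le h_0$ with $\lambda\delta\le h^{r-1}$,*

$$(\mathcal T_h\tilde f,\tilde B)\ \preceq_{Ch}\ \Sigma\ \preceq_{Ch}\ (g_r,\tilde B).$$

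*Both drifts equal $\tilde f+O(h^2)$ in every $C^k(X_1)$. The interfaces have period $h$, use inputs bounded by $u_{\max}/\theta$, and work for every consistent system. In particular, closeness $O(\delta^{1/(r-1)})$ is attained.*

*Proof.* Let $(f',B')$ be close to $\Sigma$. We first show that, for small $c$ and $h$, this system can follow every $ch^{r-1}$-trajectory $(\bar x,\bar u)$ of $(\mathcal T_hf',B')$ within $O(h)$, under disturbances of size $ch^{r-1}$.

Suppose that $e=x-\bar x$ satisfies $|e(0)|\le\kappa h^r$. Choose a homogeneous basis $E_l$ of $\mathfrak g_0$, with degrees $k_l\le r$, and write $E_l^h=h^{k_l}F_l$. By Assumption 4 and compactness, there are coefficients $\beta_l=O(|e(0)|)$ with

$$\sum_l\beta_lF_l(\bar x(0))=-e(0).$$

Put $\zeta=\sum_l\beta_lh^{-k_l}E_l$. Fix $\kappa$ small enough that $|\zeta|\le\theta$ for all $h\le1$.

Let $\bar v(t)=\theta\bar u(ht)/u_{\max}$ and $\bar P=P(\bar v,W)$. Choose $v$ by Lemma 3, and apply $u(t)=(u_{\max}/\theta)\,v(t/h)$.

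Along a solution of $dx/dt=a(t)^h(x)$ on $[0,1]$, with $a(t)\in\mathfrak g$ bounded, every smooth $\phi$ satisfies

$$\phi(x(t))=\phi(x(0))+\int_0^t(a(t')^h\phi)(x(t'))\,dt' .$$

Iterate this identity $r+1$ times, starting from $\phi=\mathrm{id}$, and discard words longer than $r$. The error is $O(h^{r+1})$. By Gronwall's inequality, the disturbance and the reference defect each contribute $O(ch^r)$ over a period. Therefore

$$\begin{aligned}\bar x(h)&=(\bar P^h\mathrm{id})(\bar x(0))+O(h^{r+1}+ch^r),\\ x(h)&=\big((\bar P\exp\zeta)^h\mathrm{id}\big)(x(0))+O(h^{r+1}+ch^r).\end{aligned}$$

The field $\zeta^h=\sum_l\beta_lF_l$ is $O(h^r)$, together with the derivatives involved. Every term of $\bar P\exp\zeta-\bar P-\zeta$ contains a component of $\zeta$ and at least one further factor of positive degree. Such terms contribute $O(h^{r+1})$. Also, $\bar P^h\mathrm{id}=\mathrm{id}+O(h)$ in $C^1$. Subtracting the two expansions gives

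$$e(h)=e(0)+\zeta^h(\bar x(0))+O(h^{r+1}+ch^r)=O\big((h+c)h^r\big).$$

For small $c$ and $h_0$, this is at most $\kappa h^r$, so the step can be repeated. Between sampling times $e=O(h)$, because all velocities are bounded.

The first relation follows with $(f',B')=(\tilde f,\tilde B)$, using (3) and a large $\lambda$.

For the second, induction gives $g_{j+1}-g_j=O(h^{2j+2})$ in every $C^k(X_1)$. Hence

$$\mathcal T_hg_r-\tilde f=g_r-g_{r+1}=O(h^{2r+2}).$$

Admissible trajectories of consistent systems are therefore $ch^{r-1}$-trajectories of $(\mathcal T_hg_r,\tilde B)$. Apply the tracking statement to $(g_r,\tilde B)$. ∎

## IV. Discussion

### A. On the Proposed Condition

The exponent in Theorem 2 deteriorates with the bracket length. The exponent $1/2$ in Theorem 1 does not, and we now show that it applies generically, even with a single input.

We use four facts about semialgebraic sets [20]:

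- They are preserved by projection, and projection does not increase dimension.
- A set whose fibers have dimension at most $a$, over a base of dimension $b$, has dimension at most $a+b$.
- They are finite unions of semialgebraic analytic submanifolds.
- A semialgebraic function on such a manifold is analytic on a dense open subset.

**Theorem 3 (Genericity).** *Fix $B$ of rank $m$, and let $\mathcal P$ be the space of polynomial drifts of degree at most $D$, where $D\ge2n+2$. Outside a semialgebraic subset of $\mathcal P$ of positive codimension, Assumption 3 holds for all $X$, $U$, and $T$. For fixed $X,U,T$, it holds on an open dense set of smooth drifts.*

*Proof.* The last claim follows from the first, Lemma 1, and polynomial approximation.

Choose linear coordinates $x=(y,z)\in\mathbb R^k\times\mathbb R^m$, where $k=n-m$ and $b_i=\partial/\partial z_i$. Let $g$ be the $y$-component of $f$. On a doubly singular arc, $p=(q,0)$ and

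$$\dot y=g,\qquad \dot q=-qg_y,\qquad qg_z=0,\qquad qg_{z_1z_1}=0,\qquad q\ne0.\tag{14}$$

*Step 1: if (14) has a Lipschitz solution, it has an analytic one.* The curve $\omega=(y,z,q)$ lies in the semialgebraic set $Z$ defined by the last three conditions. Among the semialgebraic subsets of $Z$ in which $\omega$ spends a set of times of positive measure, choose $Z'$ of least dimension. We may take $Z'$ to be an analytic submanifold.

At almost every such time, $\dot\omega$ is tangent to $Z'$. Let $Z''$ be the set of points of $Z'$ at which $(g,w,-qg_y)$ is tangent to $Z'$ for some $w\in\mathbb R^m$. This set is semialgebraic, and $\omega$ spends positive time in it. By minimality, it contains an open subset of $Z'$.

The least-norm choice of $w$ is analytic on a smaller open subset. An integral curve of the resulting vector field is an analytic solution of (14).

After a time shift, this solution falls into one of three cases:

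- (a) $\dot y(0)\ne0$;
- (b) $y$ is constant, $\dot z(0)\ne0$, and $k\ge2$;
- (c) $x$ is constant, or $y$ is constant and $k=1$.

*Step 2: case (c).* At some point, $g=0$ and the pair $(g_y,[\,g_z\ \ g_{z_1z_1}])$ is uncontrollable. Uncontrollable pairs with $m+1$ input columns have codimension at least $m+1$. Indeed, a real eigenvalue and its left eigendirection have $k$ parameters and impose $k+m+1$ independent conditions. Both numbers double for a nonreal eigenvalue.

For fixed $x$, case (c) thus has codimension at least $k+m+1=n+1$ in $\mathcal P$. The union over $x\in\mathbb R^n$ has positive codimension.

*Step 3: cases (a) and (b).* Put $N=2n+1$, and fix the $N$-jet of $(x,q)$ at $t=0$. Choose an index $\iota$ with $\dot x_\iota(0)\ne0$, taking a $y$-index in case (a). Consider the Taylor coefficients of orders $0,\dots,N-1$ of

$$g(x(t)),\qquad q(t)g_{x_l}(x(t))\ \ (l\ne\iota),\qquad\text{and, in case (a),}\quad q(t)g_{z_1z_1}(x(t)).\tag{15}$$

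These are linear functionals of $g$. By (14), the jet prescribes their values.

The functionals are independent. To see this, use local coordinates $(t,w)\mapsto x(t)+w$ with $w_\iota=0$. The germ

$$\alpha(t)+\frac{q(t)^\top}{|q(t)|^2}\Big(\sum_{l\ne\iota}\beta_l(t)w_l+\tfrac12\gamma(t)w_{z_1}^2\Big)$$

gives arbitrary functions $\alpha,\beta_l,\gamma$ in (15), where the last term is omitted in case (b). Its Taylor polynomial of degree $N+1\le D$ gives the same coefficients.

In case (a), each jet thus imposes $(n+k)N$ independent conditions. Equations (14) imply that $q\dot y$ is constant. This determines the derivatives of $q_\iota$ of orders $1,\dots,N-1$ from the rest of the jet. The possible jets therefore lie in a semialgebraic set of dimension at most $(n+k)(N+1)-(N-1)$. The corresponding drifts have codimension at least

$$N-1-n-k=m\ge1 .$$

In case (b), there are $(n+k-1)N$ conditions and $k+n(N+1)$ jet parameters. The codimension is at least $(k-1)N-k-n>0$. ∎

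### B. Completeness for Specifications

An inner model is useful only if it retains what the true system can do. We show that it almost always does.

Let $\rho$ assign a margin in $[0,1]$ to each pair of signals $(x,u)$ on $[0,\infty)$. We require that $\rho$ vanish unless the pair takes values in $X\times U$, and that it be 1-Lipschitz for the distance $\operatorname{ess\,sup}_t(|x-x'|+|u-u'|)$.

Any specification gives such a function: take the distance, truncated at one, to the signals that violate it or leave $X\times U$. For temporal logic, this is the robustness degree of [21]. Given a nonempty set $X_0\subset X$, define

$$J(\Sigma)=\inf_{x_0\in X_0}\ \sup\{\rho(x,u):(x,u)\text{ solves (1) on }[0,\infty),\ x(0)=x_0\},$$

with $\sup\emptyset=0$. This is the best margin available with an exact model and no disturbances. Theorem 1 gives

$$J(\Sigma_s^{\rm in})-C\sqrt s\ \le\ J(\Sigma)\ \le\ J(\Sigma_s^{\rm out})+C\sqrt s.\tag{16}$$

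Every margin below the left side is achieved on all consistent systems by planning on $\Sigma_s^{\rm in}$ and applying (8).

**Theorem 4 (Completeness).** *Fix $\rho$, $X_0$, $T$, and $B$ of rank $m$. Let the dictionary consist of all monomials of degree at most $D$, where $D\ge2n+2$. For Lebesgue-almost every $f\in\mathcal P$, both bounds in (16), with $s=\lambda\delta$, converge to $J(\Sigma)$ along any sequence of data sets satisfying Assumption 2 with $\delta\downarrow0$.*

*Proof.* Both models in (4) have drifts in $\mathcal P$ and converge to $\Sigma$. It suffices to show that $J$ is continuous at $(f,B)$, jointly in both arguments, for almost every $f$.

Let $\overline J(g)$ and $\underline J(g)$ be the upper and lower semicontinuous envelopes of $J$, evaluated at $(g,B)$. Fix $f$ satisfying Assumption 3, and put $\psi=\Delta_Bf\in\mathcal P$. Choose an open ball $\mathcal V\subset\mathcal P$ around $f$ on which $(g,B)\in\mathcal O$ and $\sup_X|\Delta_Bg-\psi|\le c/2$.

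Let $g\in\mathcal V$ and $0<s\le s_0$. Admissible trajectories of all systems sufficiently close to $(g+s\psi,B)$ are $cs$-trajectories of $(g+s\Delta_Bg,B)$. All systems sufficiently close to $(g,B)$ differ from it by a disturbance allowed in Lemma 2. Hence

$$\overline J(g+s\psi)\le\underline J(g)+C\sqrt s.\tag{17}$$

For $\eta>0$, the set $\mathcal V_\eta=\{g\in\mathcal V:\overline J(g)-\underline J(g)\ge\eta\}$ is closed in $\mathcal V$. If $\psi=0$, it is empty by (17).

Otherwise, suppose that $g$ and $g+s\psi$ both lie in $\mathcal V_\eta$, with $0<s\le s_0$ and $C\sqrt s\le\eta/2$. Then (17) gives

$$\underline J(g+s\psi)\le\underline J(g)-\eta/2 .$$

Since $0\le\underline J\le1$ and $\mathcal V$ is bounded, each line parallel to $\psi$ meets $\mathcal V_\eta$ in a finite set. By Fubini's theorem, $\mathcal V_\eta$ has measure zero.

Take $\eta=1,\frac12,\frac13,\dots$, and cover the drifts satisfying Assumption 3 by countably many balls $\mathcal V$. The remaining drifts have measure zero by Theorem 3. ∎

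For almost every such system, a specification that can be met with a positive margin can therefore be enforced from sufficiently accurate noisy data. This holds simultaneously for any countable family of specifications.

### C. Least Closeness Error

Suppose the dictionary contains the constant function. For a fixed experiment and $\mathcal E$ a multiple of the identity, the two systems $(f\pm\eta\mathsf e_1,B)$ are consistent with exact data from $(f,B)$ at a noise level proportional to $\eta$. The next theorem therefore shows that both exponents are optimal. It holds even for controllers that are told which of the two systems they face once the initial state is fixed.

**Theorem 5 (Optimality of the exponents).** *Let $X$ and $U$ be closed unit balls. The property below holds in each of these cases:*

1. *with $a=1/(r-1)$, for each $r\ge2$, for a planar system satisfying Assumption 4;*
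2. *with $a=1/2$, for all $1\le m<n$ and $T>0$, for a fixed $B$ and a nonempty open set of drifts satisfying Assumption 3.*

*There are $\beta,c_0>0$ such that every model $(f^\circ,B^\circ)$ with $\sup_X|f^\circ-f|+\|B^\circ-B\|\le\beta$ has an equilibrium $(\bar x,\bar u)\in X\times U$ as follows. For every $0<\eta\le\beta$ and every initial state, one of the systems $(f\pm\eta\mathsf e_1,B)$ has no trajectory from that state that stays within $c_0\eta^a$ of $\bar x$ for all time.*

*Proof.* *Case 1.* Take $\dot y=y+z^{r-1}$, $\dot z=u$. Bracketing the drift $r-1$ times with $\partial/\partial z$ gives a nonzero constant multiple of $\partial/\partial y$, so Assumption 4 holds.

The map $(y,u)\mapsto f^\circ(y,0)+B^\circ u$ is uniformly close to the identity on the ball of radius $\frac12$. By Brouwer's theorem it has a zero, so the model has an equilibrium with $\bar z=0$.

Choose the sign so that $\pm y(0)\ge0$. If $|z|\le\varepsilon$ for all time and $\varepsilon^{r-1}<\eta$, then

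$$\pm\dot y\ge\pm y+\eta-\varepsilon^{r-1},$$

so $y$ is unbounded.

*Case 2.* Consider drifts $C^2$-close to that of

$$\dot y_1=y_1+|z|^2,\qquad \dot y_l=-y_l\ \ (2\le l\le n-m),\qquad \dot z=u .$$

By Theorem 3, a nonempty open set of them satisfies Assumption 3. Let $g$ be the $y$-component of such a drift.

The matrix $g_y$ has a simple eigenvalue near one, with left eigenvector $q(x)$ normalized by $q_1=1$. For the displayed system, the equations $g=0$ and $qg_z=0$ have a nondegenerate solution at the origin. They therefore have a nearby solution $x^*=(y^*,z^*)$ for the perturbed drift.

Put $\xi=q(x^*)(y-y^*)$. Along $(f\pm\eta\mathsf e_1,B)$,

$$\dot\xi=\lambda^*\xi\pm\eta+O(|x-x^*|^2),\qquad\lambda^*>0.\tag{18}$$

As in Case 1, the model has an equilibrium with state $\bar x=(\bar y,z^*)$. Suppose that a trajectory stays within $\varepsilon\le1$ of $\bar x$. The time average of $\dot y$ tends to zero, so $g(\bar x)=O(\varepsilon+\eta)$. Since $g_y$ is uniformly close to a constant invertible matrix, $\bar y-y^*=O(\varepsilon+\eta)$. Hence $x-x^*=O(\varepsilon+\eta)$ for all time.

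Choose the sign so that $\pm\xi(0)\ge0$. By (18), $\xi$ can remain bounded only if $\eta=O((\varepsilon+\eta)^2)$. For small $\beta$ and $c_0$, this forces $\varepsilon>c_0\sqrt\eta$. ∎

### D. Underlying Limitations

The results reduce data-driven order reduction to a problem about one known model. They do not assert that this model has a ROM of a prescribed order.

The interfaces use full state measurements and preview, and we do not construct a smooth static simulation function. The constants depend on the system and its dimension. Choosing $s$ and $h$ requires derivative bounds and a Gramian or bracket bound, for which we give no efficient algorithm.

Finally, Assumptions 3 and 4 can fail for systems with decoupled stable modes, which the method of [1] can accommodate.

## V. Case Study: A Recurrent Motion

Let $y\in\mathbb R^2$, put $w=|y|^2-1$, and let $\mathsf R$ be rotation by a right angle. Consider

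$$\dot y=\tfrac12zy+(1+z^2+w^2)\,\mathsf Ry,\qquad \dot z=u,\tag{19}$$

on $X=\{\frac12\le|y|\le2,\ |z|\le1\}$ with $U=[-1,1]$. In terms of the polar angle $\vartheta$ of $y$,

$$\dot w=z(1+w),\qquad \dot\vartheta=1+z^2+w^2 .$$

The loop $w=z=0$ is the slowest way around the origin. A phase lead over it can never be reduced, so the stabilizability assumption of [4] fails. Assumption 3 holds, because $g_z=\frac12y+2z\mathsf Ry$ and $g_{zz}=2\mathsf Ry$ span $\mathbb R^2$, which rules out (14).

For any system, the arbitrarily small noise $\mathbb E=\eta S\mathbb H$ produces the estimate $\tilde S=(1-\eta)S$. Near (19), this estimate is not a valid inner model.

**Theorem 6 (Failure of the least-squares model).** *Let $B=\mathsf e_3$. There are $c_0>0$ and a neighborhood of the drift in (19) with the following property. For every drift $f$ in this neighborhood and every $\eta\in(0,1)$, the model $((1-\eta)f,(1-\eta)B)$ has an admissible periodic trajectory that no trajectory of $(f,B)$ follows within $c_0$ for all time, whatever its initial state and input.*

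*Proof.* Near the loop, $\nu=\dot w/\dot\vartheta$ is a function of the state and can replace $z$ as a coordinate. Along trajectories,

$$\frac{dw}{d\vartheta}=\nu,\qquad \frac{dt}{d\vartheta}=L(\vartheta,w,\nu).$$

For (19), $L=1-w^2-\nu^2+O(|(w,\nu)|^3)$. For all nearby drifts, $L$ is therefore concave in $(w,\nu)$ on a fixed box around zero.

For (19), the Euler–Lagrange equation of $L$ linearizes at zero to $w''=w$, which has no nonzero periodic solution. By the implicit function theorem, each nearby drift has a $2\pi$-periodic extremal $w_*$ that is small in $C^2$. It defines an admissible periodic trajectory $(x_*,u_*)$. Call its period $T_*$.

Concavity and integration by parts show that any trajectory in the box completes $j$ turns in time

$$\int L(\vartheta,w,w')\,d\vartheta\ \le\ jT_*+\Big[L_\nu(\vartheta,w_*,w_*')(w-w_*)\Big]_{\vartheta_0}^{\vartheta_0+2\pi j}\ \le\ jT_*+O(1).$$

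The pair $(x_*,u_*)((1-\eta)t)$ is an admissible trajectory of the model. It needs time $jT_*/(1-\eta)$ for $j$ turns. A trajectory within a small $c_0$ of it stays in the box, and the two unwrapped angles differ by a bounded amount. Thus $jT_*/(1-\eta)\le jT_*+O(1)$, which fails for large $j$. ∎

The correction in (4) repairs this failure. For (19), $\Delta_Bf=(2\mathsf Ry,0)$. Consider the linear ROM of order two

$$\dot{\hat x}=(1+2s)\mathsf R\hat x,\qquad |\hat x|=1,\qquad \hat y=(\hat x,0).$$

With $\ell=0$, its residual in (12) is $O(\delta)$. Take $s$ to be a sufficiently large multiple of $\delta$. For small $\delta$, Corollary 1 then keeps every consistent system within $O(\sqrt\delta)$ of this ROM forever. The ROM turns slightly faster than the slowest loop, so the system can fall back by weakening its oscillation.

## VI. Conclusion

For generic smooth systems with a constant input matrix, noisy data can be turned into a deterministic model whose admissible trajectories the true system can all follow, given a preview. The model is the least-squares estimate plus a small multiple of its Laplacian along the input directions. The closeness is of the order of the square root of the noise in every dimension, and this order is optimal on an open set of systems. Reduction can then be carried out on the corrected model without a stabilizability certificate. Computing the constants efficiently and working from output measurements remain open.
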